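# Two-Index Vehicle Flow Models beyond Downward Closure and Permutation Invariance: How Many Depot Copies Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghosal, Ho and Wiesemann proved that a vehicle routing problem is equivalent to a two-index vehicle flow model with capacity constraints if its feasible routes are downward closed and permutation invariant, and that equivalence can fail without either assumption. We show that both assumptions can be removed by adding copies of the depot as dummy customers, and we bound the number of copies from above and below.

A feasible problem with $n$ customers, $m$ vehicles and arbitrary intra- and inter-route constraints has such a model if and only if reversing all routes preserves feasibility. Fixing one variable removes this condition too. For fixed $m$, the worst-case number of copies is $\log_2 n!-n+O(\log n)$. For permutation invariant intra-route constraints, $2m$ copies suffice, and $2m-2$ can be necessary when $n$ is large relative to $m$. No copies are needed if these constraints are also order convex, which is weaker than downward closed. Our results concern integral solutions and make no claim about the strength of linear relaxations.

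**Keywords:** Vehicle Routing; Capacity Constraints; Extended Formulations; Representability.

## 1 Introduction

Many exact methods for the capacitated vehicle routing problem rest on the two-index vehicle flow model (Laporte and Nobert, 1983; Lysgaard et al., 2004). Apart from degree equations, this model only requires each customer set $S$ to be entered at least $d(S)$ times. Everything that is specific to the application is contained in the *demand estimator* $d$, so a single branch-and-cut scheme serves many problems. It is natural to ask how many.

Ghosal et al. (2024, Theorem 1) answer this question for problems whose feasible routes remain feasible when customers are deleted or reordered. They identify an interval of demand estimators under which the two-index model is exact, and they derive from it a common algorithm for many stochastic and distributionally robust routing problems. Their Theorem 2 shows that no exact estimator need exist if either assumption is dropped. Their framework thus leaves out time windows, minimum loads and non-monotone risk criteria, as well as constraints that couple several routes. (We use the numbering of their October 2021 preprint.)

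In this paper, we keep the form of the model but allow dummy customers located at the depot. This turns the question of whether a problem can be represented into the question of how many such *depot copies* it needs. For feasible problems with a prescribed number $m$ of vehicles, we obtain the following results.

(i) Every problem that is invariant under the reversal of all routes has an exact two-index model with at most $\log_2 (n+m-1)!-n+O(\log n)$ copies. Every other problem has one after a single variable is fixed. The estimator can be evaluated in polynomial time whenever the feasibility of a route plan can. For fixed $m$, the number of copies is worst-case optimal up to an additive $O(\log n)$.

(ii) For permutation invariant intra-route constraints, $2m$ copies suffice, even if the constraints differ between vehicles. For every $m\ge2$ and all large $n$, some instance needs at least $2m-2$ copies.

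(iii) We characterize the permutation invariant problems that need no copies. In particular, downward closure can be weakened to order convexity in the original model, and for $m\le 3$ it cannot be weakened further.

The closest subsequent work is due to Ota (2025), who characterizes the families of forests that are representable by generalized subtour elimination constraints and replaces permutation invariance with a weaker minimal infeasibility property. His characterization for routes (Proposition 1 of that paper) works on the given node set, omits the constraint that fixes the fleet size, and implies closure under taking subpaths. Results (i) and (ii) cover instances that provably have no representation on the given node set, while (iii) exploits the fixed fleet size to go beyond closure under subpaths.

Side constraints can also be enforced by inequalities of other types, such as infeasible path inequalities (Ascheuer et al., 2000). Lower bounds on the number of customers per route have been studied polyhedrally by Gouveia et al. (2013) and Bektaş et al. (2019), and we claim no novelty for that special case.

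Several of our tools are classical. Depot copies appear in the reduction of the multiple to the single traveling salesman problem (Bellmore and Hong, 1974). Selecting an alternative by a binary code of logarithmic length is common in integer programming (Vielma and Nemhauser, 2011). Our saving of $n$ copies in (i) combines the idea of coding with side information (Slepian and Wolf, 1973) with fingerprints modulo primes (Karp and Rabin, 1987). The lower bound in (i) is a counting argument in the tradition of Shannon (1949) and Rothvoß (2013). To our knowledge, the number of depot copies that capacity constraints require has not been studied before.

Section 2 sets up the models, Section 3 states the equivalence theorems, Section 4 derives demand estimators for risk constraints, and Section 5 concludes. All proofs are in Appendix A.

**Notation.** We write $[k]=\{1,\dots,k\}$, and $\mathbf 1_S$ is the incidence vector of $S$. Logarithms are binary. A *word* on a finite set is a list that contains each element exactly once. Set operations on a list refer to its set of entries. Constants in $O(\cdot)$ are absolute unless $m$ is declared fixed.

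## 2 Problem Formulation

Let $0$ be the depot and $V_C=[n]$ the set of customers, where $n\ge3$, and let $c(i,j)$ be the travel costs. A *route* is a nonempty list of distinct customers, traversed from and back to the depot. For $m\in[n]$, let $\mathfrak P(V_C,m)$ be the set of *route plans*, that is, sets of $m$ routes that partition $V_C$.

Given a nonempty set $\mathcal F\subseteq\mathfrak P(V_C,m)$, problem VRP($\mathcal F$) asks for a cheapest plan in $\mathcal F$. If $\mathcal F$ consists of the plans whose routes all belong to a family $\mathcal C$, we speak of *intra-route* constraints and write VRP($\mathcal C$). This is the setting of Ghosal et al. (2024). All instances are assumed to be feasible.

We refer to four properties, none of which is a standing assumption.

**(D)** Every nonempty sublist of a route in $\mathcal C$ is in $\mathcal C$.

**(P)** Reordering the customers within routes preserves membership in $\mathcal C$ (or in $\mathcal F$). In this case we identify routes with sets.

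**(I)** $\mathcal C$ is *order convex*: if $R\subseteq S\subseteq T$ and $R,T\in\mathcal C$, then $S\in\mathcal C$.

**(R)** Reversing all routes of a plan simultaneously preserves membership in $\mathcal F$.

Property **(P)** implies **(R)**. Under **(P)**, property **(D)** implies **(I)**.

Let $V_D$ be a set of $N\ge0$ depot copies and put $V'=V_C\cup V_D$. A copy inherits the travel costs of the depot, and travel within $V_D\cup\{0\}$ is free. For a fleet size $m'$ and a positive function $d$ on the nonempty subsets of $V'$, the two-index model on the complete digraph over $V'\cup\{0\}$ is

$$
\begin{array}{lll}
\text{minimize} & \displaystyle\sum_{i\ne j}c(i,j)\,x_{ij}\\[2mm]
\text{subject to} & \displaystyle\sum_{j\neq i}x_{ij}=\sum_{j\ne i}x_{ji}=\delta_i & \forall i\in V'\cup\{0\}\\[2mm]
& \displaystyle\sum_{i\notin S}\sum_{j\in S}x_{ij}\ge d(S) & \forall\,\emptyset\ne S\subseteq V'\\[2mm]
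& x_{ij}\in\{0,1\} & \forall i\ne j,
\end{array}
\tag{2VF($d$)}
$$

where $\delta_0=m'$ and $\delta_i=1$ otherwise. The copies are treated exactly like customers.

We call the elements of $\mathfrak P(V',m')$ *extended plans*. A *run* of $S\subseteq V'$ in an extended plan is a maximal stretch of consecutive nodes of one route that all lie in $S$. We denote the number of runs by $\sigma(S)$.

**Observation 1.** *The feasible solutions of* 2VF($d$) *are the arc incidence vectors of the extended plans with $\sigma(S)\ge d(S)$ for all $\emptyset\neq S\subseteq V'$. Moreover, $2\sigma(S)$ is the number of arcs of the plan with exactly one end in $S$.*

The *projection* of an extended plan consists of the runs of $V_C$. It reads each visit to a copy as a visit to the depot, and it has the same cost as the extended plan.

**Equivalence.** VRP($\mathcal F$) and 2VF($d$) are *equivalent* if the projections of the feasible extended plans are exactly the plans in $\mathcal F$. We denote by $N(\mathcal F)$ the least number of copies in an equivalent model, with $N(\mathcal F)=\infty$ if there is none.

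For $N=0$ we must have $m'=m$, and the definition reduces to that of Ghosal et al. (2024). Their results state that **(D)** and **(P)** together imply $N(\mathcal F)=0$, and that neither does alone.

## 3 Equivalence of VRP($\mathcal F$) and 2VF($d$)

### 3.1 Arbitrary Constraints

Our first theorem makes no structural assumption. It applies, for example, to time windows, distance limits, fairness requirements and chance constraints that involve all routes jointly.

**Theorem 1.**

*(i) We have $N(\mathcal F)<\infty$ if and only if $\mathcal F$ satisfies* **(R)**. *In that case there is an equivalent model with $m'=1$, with $d(S)\in\{1,2,3\}$ for all $S$, and with*

$$N\le\log\,(n+m-1)!-n+O(\log n).$$

*Each value $d(S)$ can be computed in time polynomial in $n$ with $O(n^2)$ membership tests for $\mathcal F$. If* **(R)** *fails, the same holds for a model in which one variable is fixed to $1$.*

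*(ii) For all $n>m$, there is an instance* VRP($\mathcal C$) *satisfying* **(D)** *and* **(R)** *with*

$$N(\mathcal F)\ge\log\frac{n!}{(m-1)!}-n-O(\log\log n).$$

Both bounds equal $\log n!-n+O(m\log n)$. They agree to first order when $m=o(n)$, and up to an additive $O(\log n)$ when $m$ is fixed.

The construction joins all routes into one tour that starts with a block of copies. The set of copies in the second half of this block encodes a label, and a capacity constraint can be made to bind only when a particular label is shown. Naming the entire tour would take about $\log(n+m-1)!$ copies. We save $n$ of them because a constraint can read off the tour itself which customers come in its first half. The label then only has to describe the order within each half, together with a short fingerprint that keeps tours with the same label from interfering.

### 3.2 Permutation Invariant Constraints

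If only **(D)** is dropped, the number of copies no longer grows with $n$.

**Theorem 2.**

*(i) Let $\mathcal C^1,\dots,\mathcal C^m$ satisfy* **(P)**, *and let $\mathcal F$ consist of the plans whose routes can be numbered so that $R_k\in\mathcal C^k$ for all $k\in[m]$. Then $N(\mathcal F)\le2m$, and each value of the corresponding estimator requires at most one membership test.*

*(ii) For every $m\ge2$ and all $n$ that are sufficiently large in terms of $m$, there is a set $A\subseteq[n]$ such that the instance with $\mathcal C=\{R:|R|\in A\}$ is feasible and satisfies $N(\mathcal F)\ge2m-2$.*

The model in (i) has $m'=m$ and two copies $s_k,t_k$ for each vehicle $k$. Its estimator is the smallest function $d\ge1$ with

$$
\begin{aligned}
d(V'\setminus\{i\})&\ge m+1&&\text{for } i\in V_C,\\
d(V'\setminus\{i\})&\ge m&&\text{for } i\in V_D,\\
d(S)&\ge2&&\text{if }|S\cap V_D|=2,\text{ unless }S=\{s_k,t_k\}\cup R\text{ with }R\in\mathcal C^k .
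\end{aligned}\tag{1}
$$

The lower bound in (ii) holds for every $m'$ and every estimator. The counting argument behind Theorem 1 gives nothing here, since there are more estimators than permutation invariant families. We show instead that if two routes end at a common node in a positive fraction of the extended plans, then $A$ must contain a large sumset. A random set contains no such sumset.

### 3.3 Models without Depot Copies

We now return to the original node set. Let $\overline d(S)$ be the least number of routes that meet $S$ in a plan from $\mathcal F$. This is the estimator $\overline d^{\,m}$ of Ghosal et al. (2024). Given families $\mathcal K_1,\dots,\mathcal K_m$ of subsets of $V_C$, define

$$\underline d_{\mathcal K}(S)=1+\max\{k\in[m]:S\notin\mathcal K_k\},\qquad\text{where }\max\emptyset=0 .$$

**Theorem 3.** *Let $\mathcal F$ satisfy* **(P)**. *Then $N(\mathcal F)=0$ if and only if there are families $\mathcal K_1,\dots,\mathcal K_m$, each closed under taking subsets, such that*

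$$\mathcal F=\{\mathbf R\in\mathfrak P(V_C,m):\text{for each }k\in[m],\text{ every union of }k\text{ routes of }\mathbf R\text{ is in }\mathcal K_k\}.\tag{2}$$

*In that case $\underline d_{\mathcal K}\le\overline d$, and* VRP($\mathcal F$) *is equivalent to* 2VF($d$) *for every $d$ with $\underline d_{\mathcal K}\le d\le\overline d$.*

Under **(D)** and **(P)**, take $\mathcal K_1=\mathcal C\cup\{\emptyset\}$ and let the other families contain all sets. This yields the interval of estimators in Theorem 1 of Ghosal et al. (2024). The family $\mathcal K_{m-1}$ adds further modeling power, because a route is too small exactly when the union of the other routes is too large.

**Corollary 1.** *If $\mathcal C$ satisfies* **(P)** *and* **(I)**, *then* VRP($\mathcal C$) *needs no copies. Conversely, if $m\le3$ and $\mathcal F$ satisfies* **(P)** *and needs no copies, then $\mathcal F$ is the feasible set of some* VRP($\mathcal C$) *satisfying* **(P)** *and* **(I)**.

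## 4 Demand Estimators for Risk Constraints

For constraints $\varphi(\mathbf 1_R)\le B$ with $\varphi$ monotone and convex, Ghosal et al. (2024, Proposition 5) obtain the packing estimator $\min\{k:\varphi(\mathbf 1_S/k)\le B\}$ by an averaging argument. Their argument extends to two classes that can violate **(D)**. The first one imposes a minimum utilization on each route.

**Proposition 1.** *Let $\varphi,\psi:[0,1]^n\to\mathbb R$ be nondecreasing, with $\varphi$ convex and $\psi$ concave, and let $\mathcal C=\{R:\varphi(\mathbf 1_R)\le B,\ \psi(\mathbf 1_R)\ge B'\}$. Then* VRP($\mathcal C$) *is equivalent to* 2VF($d$) *without copies for*

$$d(S)=\min\Big\{k\in[m]:\ \varphi\big(\mathbf 1_S/k\big)\le B,\ \text{ and }\ \psi\big(\mathbf 1_{V_C\setminus S}/(m-k)\big)\ge B'\text{ if }k<m\Big\}.$$

*This value can be computed with $O(1+\log m)$ evaluations of $\varphi$ and $\psi$.*

For example, $\varphi$ can be the worst-case conditional value-at-risk of a load with nonnegative demands, and $\psi$ its worst-case expected utility under a nondecreasing concave utility function.

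The second class drops monotonicity. It covers signed demands as well as mean-standard deviation criteria with negative correlations.

**Proposition 2.** *Let $\mathcal C^1=\dots=\mathcal C^m=\{R:\varphi(\mathbf 1_R)\le B\}$ with $\varphi$ convex. The model* (1) *remains equivalent to the routing problem if we also impose*

$$d\big(S\cup\{s_k,t_k:k\in I\}\big)\ge|I|+1$$

*for all $\emptyset\ne I\subseteq[m]$ and $S\subseteq V_C$ with $\varphi(\mathbf 1_S/|I|)>B$.*

## 5 Conclusions

Once the depot may be copied, reversal symmetry is the only obstacle to an exact two-index model with capacity constraints. For a fixed fleet size, the worst-case price of arbitrary constraints is $\log n!-n+O(\log n)$ copies. For permutation invariant intra-route constraints and large $n$, it lies between $2m-2$ and $2m$.

We have not closed this last gap of two, and our lower bounds do not provide explicit instances. We have also not tested the models computationally. The estimator behind Theorem 1 is designed for exactness rather than for strong relaxations, and the models of Section 4 seem better suited to such a study.

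## Appendix A: Proofs

**Proof of Observation 1.** A binary solution of the degree equations consists of $m'$ cycles through the depot and possibly further cycles that avoid it. No arc enters the node set of such a further cycle, so $d>0$ rules them out. In an extended plan, each run of $S$ is entered by one arc and left by one arc, and no other arc has exactly one end in $S$. ∎

### A.1 Arbitrary Constraints

Theorem 1 needs two lemmas about words. Let $U=[\nu]$ with $\nu\ge3$, let $h=\lfloor\nu/2\rfloor$, and let $g\notin U$ be an additional symbol. For a word $w$ on $U$, put $H(w)=\{w_1,\dots,w_h\}$.

For $S\subseteq U$, let $r_w(S)$ be the number of runs of $S\cup\{g\}$ in the list $(g,w_1,\dots,w_\nu)$. Thus $r_w(S)=1$ if and only if $S$ consists of the first $|S|$ letters of $w$.

For an $h$-element set $H\subseteq U$, let $\mathcal N(H)$ contain the sets that arise from $H$ either by adding at most two letters or by deleting at most two letters. Then $r_w(S)\le3$ for all $S\in\mathcal N(H(w))$. Each $S$ belongs to $\mathcal N(H)$ for at most $(\nu+1)^2$ sets $H$.

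**Lemma 1.** *If $H(v)=H(w)=H$ and $r_v(S)\ge r_w(S)$ for all $S\in\mathcal N(H)$, then $v=w$.*

*Proof.* The letter sets of the prefixes of $v$ with lengths between $h-2$ and $h+2$ lie in $\mathcal N(H)$ and have $r_v=1$. They therefore have $r_w=1$. Hence $v_j=w_j$ for all $j\in\{h-1,h,h+1,h+2\}\cap[\nu]$.

Let $h+2\le j<\nu$, and suppose that $v$ and $w$ agree in positions $h+1,\dots,j$. The set $S=H\cup\{v_j,v_{j+1}\}$ has $r_v(S)=2$, so $r_w(S)\le2$. Neither added letter equals $w_{h+1}$, so the two must be adjacent in $w$. Since $w_j=v_j$ and $w_{j-1}=v_{j-1}$, we get $w_{j+1}=v_{j+1}$.

Let $2\le j\le h-1$, and suppose that $v$ and $w$ agree in positions $j,\dots,h$. The set $S=H\setminus\{v_{j-1},v_j\}$ has $r_v(S)=2$, so $r_w(S)\le2$. Both deleted letters lie strictly between $g$ and $w_h$, so they must be adjacent in $w$. Since $w_j=v_j$ and $w_{j+1}=v_{j+1}$, we get $w_{j-1}=v_{j-1}$. Induction in both directions proves the claim. ∎

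**Lemma 2.** *There is a polynomial-time computable map $\lambda$ from the words on $U$ to $[\Lambda]$, where $\Lambda\le\nu!\,2^{-\nu}\nu^{O(1)}$, with the following properties.*

*(a) The pair $(\lambda(w),H(w))$ determines $w$, and $w$ can be computed from it in polynomial time.*

*(b) If $v\ne w$ and $\lambda(v)=\lambda(w)$, then $r_v(S)\ge3$ for all $S\in\mathcal N(H(w))$.*

*Proof.* For a word $v$, let $\mathcal H(v)$ be the collection of $h$-element sets $H\ne H(v)$ such that $r_v(S)\le2$ for some $S\in\mathcal N(H)$. A set with $r_v(S)\le2$ is the union of a prefix and an interval of $v$, so there are at most $(\nu+1)^3$ such sets. Hence $|\mathcal H(v)|\le(\nu+1)^5$, and $\mathcal H(v)$ can be listed in polynomial time.

Put $b(H)=\sum_{i\in H}2^{i-1}$. For $H\in\mathcal H(v)$, the difference $b(H)-b(H(v))$ is nonzero and less than $2^\nu$ in absolute value, so it has fewer than $\nu$ prime factors. One of the first $(\nu+1)^6$ primes therefore divides none of these differences. Let $p(v)$ be the smallest such prime. It is at most the $(\nu+1)^6$-th prime $P$, and $P=\nu^{O(1)}$ by Chebyshev's bound.

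The label $\lambda(v)$ consists of four items:

- the relative order of the first $h$ letters of $v$;
- the relative order of the last $\nu-h$ letters of $v$;
- the prime $p(v)$;
- the residue $b(H(v))\bmod p(v)$.

Ranking the two permutations lexicographically encodes the label as an integer in $[\Lambda]$, where $\Lambda=h!\,(\nu-h)!\,P^2$. The bound on $\Lambda$ follows from $\binom\nu h\ge2^\nu/(\nu+1)$.

For (a), arrange $H(w)$ and its complement in the two recorded orders. In (b), we have $H(w)\ne H(v)$ by (a), while $b(H(w))\equiv b(H(v))\pmod{p(v)}$. The choice of $p(v)$ gives $H(w)\notin\mathcal H(v)$, which is the claim. ∎

**Proof of Theorem 1 (i).** Reversing all routes of an extended plan leaves every $\sigma(S)$ unchanged and reverses its projection. Hence **(R)** is necessary. For the remaining claims, let $\mathcal F$ be arbitrary.

*The model.* Let $U$ consist of $V_C$ and $m-1$ copies, so that $\nu=n+m-1$. Let $\mathcal G$ be the set of words on $U$ in which the runs of $V_C$ form a plan in $\mathcal F$. Every plan in $\mathcal F$ arises in this way.

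Let $\ell\ge1$ be the least integer with $\binom{\ell}{\lfloor\ell/2\rfloor}\ge\Lambda$. Take a set $M_0$ of $\ell$ further copies and three more copies $e_0,e_1,g$. Put $M=M_0\cup\{e_0,e_1\}$ and $V'=M\cup\{g\}\cup U$. For a word $w$, let $T(w)$ consist of $e_1$ and the $\lambda(w)$-th subset of $M_0$ of size $\lfloor\ell/2\rfloor$ in lexicographic order. All sets $T(w)$ have size $\kappa=\lfloor\ell/2\rfloor+1$.

Let $m'=1$, and let $d\ge1$ be the smallest function that obeys three rules.

1. $d(\{i,u\})\ge2$ for all $i\in M$ and $u\in U$.
2. $d(T\cup\{g\}\cup H)\ge2$ for all $T\subseteq M$ and $H\subseteq U$ with $|T|=\kappa$ and $|H|=h$, unless $(T,H)=(T(w),H(w))$ for some $w\in\mathcal G$.
3. $d(T(w)\cup\{g\}\cup S)\ge r_w(S)$ for all $w\in\mathcal G$ and $S\in\mathcal N(H(w))$.

This function takes its values in $\{1,2,3\}$.

*Every word in $\mathcal G$ is realized.* For $v\in\mathcal G$, consider the route

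$$\big(M_0\setminus T(v),\ e_0,\ e_1,\ M_0\cap T(v),\ g,\ v_1,\dots,v_\nu\big),\tag{3}$$

where the two subsets of $M_0$ are listed in any order. It satisfies the constraints from rule 1. Among the sets in rule 2, only $T(v)\cup\{g\}\cup H(v)$ forms a single run, and this set is exempt.

Now take $w$ and $S$ as in rule 3. If $T(w)=T(v)$, then $T(w)\cup\{g\}\cup S$ has $r_v(S)$ runs. This number equals $r_w(S)$ if $w=v$, and otherwise it is at least $3\ge r_w(S)$ by Lemma 2(b).

If $T(w)\ne T(v)$, choose $i\in T(w)\setminus T(v)$ and $i'\in T(v)\setminus T(w)$. Both lie in $M_0$. The nodes $i,e_0,e_1,i',g$ appear in (3) in this order, and they lie alternately inside and outside $T(w)\cup\{g\}\cup S$. This set thus has at least $3\ge r_w(S)$ runs. Hence (3) is feasible.

*Only words in $\mathcal G$ are realized.* Consider any feasible route. By rule 1, no node of $M$ is adjacent to a node of $U$. After a possible reversal, the route therefore lists all of $M$, then $g$, and then a word $v$ on $U$.

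Let $T$ be the set of the last $\kappa$ nodes of $M$. Then $T\cup\{g\}\cup H(v)$ is a single run, so rule 2 provides $w\in\mathcal G$ with $T=T(w)$ and $H(v)=H(w)$. For each $S\in\mathcal N(H(w))$, rule 3 gives

$$r_v(S)=\sigma(T\cup\{g\}\cup S)\ge r_w(S).$$

Lemma 1 yields $v=w\in\mathcal G$.

The projections of the feasible routes are thus the plans in $\mathcal F$ and their reversals. This proves equivalence under **(R)**.

If **(R)** fails, fix $x_{e_0e_1}=1$. All routes (3) remain feasible. In a feasible route that visits $U$ before $M$, the node $e_1\in T$ precedes $e_0\notin T$, so the route is excluded. The remaining routes project exactly onto $\mathcal F$.

*Size and evaluation.* The minimality of $\ell$ gives $2^{\ell-1}/\ell\le\Lambda$. Hence $\ell\le\log\Lambda+O(\log\log\Lambda)\le\log\nu!-\nu+O(\log\nu)$. Since $\nu<2n$, we obtain

$$N=(m-1)+\ell+3\le\log\nu!-n+O(\log n).$$

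To evaluate $d(S')$, check rule 1 directly. For rules 2 and 3, read a label from $S'\cap M$, if this set encodes one. Then list the $O(n^2)$ sets $H$ with $S'\cap U\in\mathcal N(H)$. For each of them, build the only candidate word $w$ by Lemma 2(a), and test whether $w$ has the given label and belongs to $\mathcal G$. Lexicographic ranks of subsets and permutations can be computed and inverted in polynomial time, which completes the proof. ∎

**Proof of Theorem 1 (ii).** The routes with $n-m+1\ge2$ customers form $Q=n!/(2(m-1)!)$ pairs under reversal. For each nonempty selection of pairs, let $\mathcal C$ contain the selected routes and all routes with at most $n-m$ customers. Each such instance satisfies **(D)** and **(R)**. Every route with $n-m+1$ customers extends to a plan by adding singleton routes, so we obtain $2^Q-1$ distinct nonempty sets $\mathcal F$.

Let $N$ be the largest value of $N(\mathcal F)$ among them, and put $\Gamma=n+N+1$. Part (i) shows that $\Gamma=O(n\log n)$. The feasible set of a model with at most $N$ copies is determined by the number of copies, by $m'$, and by the values $\min\{\lceil d(S)\rceil,\Gamma\}$ on fewer than $2^{n+N}$ sets $S$. Each of these quantities has at most $\Gamma$ possible values, so

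$$2^{Q-1}\le2^Q-1\le\Gamma^{\,2^{n+N}+1}.$$

It follows that $Q\le2^{n+N+1}\log\Gamma$, that is, $N\ge\log Q-n-1-\log\log\Gamma$. ∎

### A.2 Permutation Invariant Constraints

**Proof of Theorem 2 (i).** Given a plan with $R_k\in\mathcal C^k$ for all $k$, form the routes $(s_k,R_k,t_k)$. Deleting a customer leaves $m+1$ runs, and deleting a copy leaves $m$ runs. A set with exactly two copies that forms one run is an entire route, and it is exempt in (1). This extended plan is therefore feasible.

Conversely, consider a feasible extended plan. By the first line of (1), no customer is the first or last node of a route. By the second line, no route consists of a single copy. The $2m$ ends of the routes are thus distinct copies, and they exhaust $V_D$. Each route is then a single run with exactly two copies. By the third line, its node set is $\{s_k,t_k\}\cup R$ with $R\in\mathcal C^k$ for some $k$, and different routes have different $k$. Hence the projection lies in $\mathcal F$. ∎

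For the lower bound, we first construct the set $A$.

**Lemma 3.** *Fix integers $m\ge2$ and $t\ge1$. For all large $n$, there is $A\subseteq[n]$ such that*

*(a) a fraction of at least $2^{-m-1}$ of the compositions of $n$ into $m$ positive parts have all parts in $A$;*

*(b) for any distinct $o_1,\dots,o_t\in[n]$, at most $2^{1-t}n$ integers $i\in[n]$ satisfy $o_1+i,\dots,o_t+i\in A$.*

*Proof.* Include each element of $[n]$ in $A$ independently with probability $1/2$. The fraction in (a) lies in $[0,1]$ and has mean at least $2^{-m}$. So (a) holds with probability at least $2^{-m-1}$.

For fixed $o_1,\dots,o_t$, the count in (b) has mean at most $2^{-t}n$, and each of the $n$ independent choices affects it by at most $t$. By the inequality of McDiarmid (1989), such a function exceeds its mean by $s$ or more with probability at most $\exp(-2s^2/(nt^2))$. With $s=2^{-t}n$, we see that (b) fails with probability at most $n^t\exp(-2\cdot4^{-t}n/t^2)$, which tends to $0$. ∎

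Fix a model 2VF($d$). A *skeleton* is a plan with $m'$ routes on $V_D$ and $m$ numbered placeholders in which no two placeholders are consecutive. Replacing the placeholders with the routes of an ordered plan $(R_1,\dots,R_m)$ yields an extended plan, the *filling*, whose projection is $\{R_1,\dots,R_m\}$. Every extended plan with this projection is the filling of some skeleton. We regard the depot as a neighbor of the first and the last symbol of each route.

Suppose that two distinct placeholders $a,b$ of a skeleton have a common neighbor $z\in V_D\cup\{0\}$. For each of the two, fix a side on which it meets $z$, and let $y$ and $y'$ be the respective neighbors on the opposite sides. Fill all other placeholders with fixed routes, and let $q\ge2$ customers remain.

Take a word $w$ on these customers and a *gap* $j\in[q-1]$. Let $\mathbf R(w,j)$ be the extended plan that fills $a$ with $w_1,\dots,w_j$ and $b$ with $w_{j+1},\dots,w_q$, oriented so that $w_j$ and $w_{j+1}$ lie on the sides of $z$. Define

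$$J(w)=\{j\in[q-1]:\mathbf R(w,j)\text{ is feasible in 2VF}(d)\}.$$

Gaps $j_0<\dots<j_L$ delimit the $L$ *blocks* $(w_{j_{k-1}+1},\dots,w_{j_k})$, $k\in[L]$.

**Lemma 4.** *Let $j_0<\dots<j_L$ belong to $J(w)$, and let $w'$ arise from $w$ by permuting the blocks. Let $i$ be a gap of $w$ strictly inside a block, and let $i'$ be the gap of $w'$ between the same two customers. If $i'\in J(w')$, then $i\in J(w)$.*

*Proof.* Suppose that $\mathbf R(w,i)$ violates the capacity constraint of a set $S$. Give the nodes of $S$ the color $\chi=1$, and give all other nodes, including the depot, the color $\chi=0$.

Up to direction, the arcs of any plan $\mathbf R(v,j)$ are those of the walk $(y,v_1,\dots,v_j,z,v_{j+1},\dots,v_q,y')$, together with arcs that do not depend on $(v,j)$. Let $\tau(v)$ count the color changes along $(y,v_1,\dots,v_q,y')$. By Observation 1, the plan $\mathbf R(v,j)$ satisfies

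$$2\sigma(S)=\text{const}+\tau(v)+\begin{cases}2&\text{if }\chi(v_j)=\chi(v_{j+1})\ne\chi(z),\\0&\text{otherwise.}\end{cases}\tag{4}$$

Each plan $\mathbf R(w,j_k)$ is feasible, so it has more runs of $S$ than $\mathbf R(w,i)$. By (4), both customers at each gap $j_k$ have the color $1-\chi(z)$. All blocks therefore begin and end in this color, and $w_{j_0}$ and $w_{j_L+1}$ have it as well. It follows that $\tau(w')=\tau(w)$.

The last term of (4) is the same for $(w,i)$ and $(w',i')$. Hence $\mathbf R(w',i')$ violates the constraint of $S$ too. ∎

**Proof of Theorem 2 (ii).** Put $K=2^{3m}(3m)!$, $\alpha=2^{-m-3}/K$ and $\beta=2\alpha/m$. Choose $t$ so large that $L=\lceil12t/\alpha^2\rceil$ satisfies

$$\frac{\alpha\beta}{2L}>2^{1-t}.\tag{5}$$

These constants depend only on $m$. Let $n$ be large and take $A$ from Lemma 3. The instance is feasible by Lemma 3(a). Suppose that it has an equivalent model with $N\le2m-3$ copies.

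*Step 1: One skeleton serves many plans.* Draw an ordered plan $(R_1,\dots,R_m)$ uniformly at random. Its route sizes form a uniformly distributed composition of $n$, so the plan is feasible with probability at least $2^{-m-1}$. A skeleton is specified by ordering at most $3m$ symbols and choosing the breaks between routes, so there are at most $K$ skeletons. We can thus fix a skeleton whose filling is feasible with probability at least $4\alpha$.

Two of its placeholders $a\ne b$ have a common neighbor. Otherwise, at most one placeholder would be adjacent to the depot, and each of the others would have two copies as private neighbors. This would require $N\ge2m-2$.

*Step 2: Many words have many feasible gaps.* The $m-1$ break points of a uniform composition form a uniform subset of $[n-1]$, and its parts are exchangeable. Therefore

$$\mathbb P\big[|R_a|<\beta n\big]\le\beta n\,\frac{m-1}{n-1}\le\beta m=2\alpha .$$

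With probability at least $2\alpha$, the filling is thus feasible and $|R_a|+|R_b|\ge\beta n$. We can hence fix all routes other than $R_a$ and $R_b$ so that $q\ge\beta n$ customers remain and the filling is feasible with conditional probability at least $2\alpha$.

The pairs $(R_a,R_b)$ correspond bijectively to the pairs $(w,j)$. So the average of $|J(w)|/(q-1)$ over all words is at least $2\alpha$, and a fraction of at least $\alpha$ of the words satisfy $|J(w)|\ge\alpha(q-1)$. Moreover, $J(w)\subseteq A$ for every $w$, because the projection of $\mathbf R(w,j)$ has a route with $j$ customers.

*Step 3: Some block occurs in many positions.* Put $\gamma=\lfloor\alpha q/(2L)\rfloor$. By (5), we have $\gamma>2^{1-t}n$ for large $n$. Consider all pairs $(w,\Delta)$ of a word $w$ and a set $\Delta$ of $L+1$ gaps. Call such a pair *rich* if $\Delta\subseteq J(w)$ and each of its $L$ blocks has at least $\gamma$ gaps of $J(w)$ strictly inside.

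A word with $|J(w)|\ge\alpha(q-1)$ belongs to $\binom{|J(w)|-L\gamma}{L+1}$ rich pairs, where $|J(w)|-L\gamma\ge\alpha q/2-1$. Since $L$ is fixed and $q\ge\beta n$, the fraction of rich pairs is at least

$$\alpha\,(\alpha/2)^{L+1}(1-o(1))\ge(\alpha/2)^{L+2}$$

for large $n$.

Put two pairs in the same class if one arises from the other by permuting the blocks, with $\Delta$ following the block boundaries. Every class has exactly $L!$ members. Since $L\ge2$, some class contains at least

$$(\alpha/2)^{L+2}\,L!\ \ge\ \Big(\frac{\alpha^2L}{4e}\Big)^{L}\ \ge\ t^L$$

rich pairs. Let the *offset* of a block be the number of customers that precede it in the word. A member of the class is determined by the offsets of its $L$ blocks. Some block therefore has $t$ distinct offsets $o_1,\dots,o_t\in[n]$ among the rich pairs of this class.

*Step 4: A sumset in $A$.* Take any rich pair $(w',\Delta')$ of the class, and let $o'$ be the offset of that block in $w'$. There is a set $I\subseteq[n]$ with $|I|=\gamma$ such that the gaps $o'+i$, $i\in I$, lie strictly inside the block and belong to $J(w')$.

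For $k\in[t]$, let $(w,\Delta)$ be a rich pair of the class in which the block has offset $o_k$. Since $\Delta\subseteq J(w)$, Lemma 4 gives $o_k+i\in J(w)\subseteq A$ for all $i\in I$. As $|I|>2^{1-t}n$, this contradicts Lemma 3(b). ∎

### A.3 Models without Copies and Demand Estimators

**Proof of Theorem 3.** Assume (2). If $S$ meets exactly $j$ routes of a plan in $\mathcal F$, then for each $k\ge j$ it is contained in a union of $k$ routes, so $S\in\mathcal K_k$. Hence $\underline d_{\mathcal K}(S)\le j$, which proves $\underline d_{\mathcal K}\le\overline d$.

Let $\underline d_{\mathcal K}\le d\le\overline d$. In a plan from $\mathcal F$, every route that meets $S$ contributes a run, so $\sigma(S)\ge\overline d(S)\ge d(S)$. A plan outside $\mathcal F$ has $k$ routes whose union $S$ is not in $\mathcal K_k$, and then $\sigma(S)=k<\underline d_{\mathcal K}(S)\le d(S)$. The two problems are thus equivalent.

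Conversely, let 2VF($d$) be an equivalent model without copies. We first show that $d\le\overline d$, using the reordering argument of Ghosal et al. (2024, Proposition 2). Take a plan in $\mathcal F$ in which $S$ meets $\overline d(S)$ routes, and reorder each route so that its customers from $S$ are consecutive. The new plan is in $\mathcal F$ by **(P)**, so $d(S)\le\sigma(S)=\overline d(S)$.

Put $\mathcal K_k=\{S:\overline d(S)\le k\}$. These families are closed under taking subsets because $\overline d$ is monotone, and every plan in $\mathcal F$ satisfies the condition in (2). Now take any plan that satisfies this condition. If $S\neq\emptyset$ meets exactly $k$ of its routes, and $W$ is their union, then

$$\sigma(S)\ge k\ge\overline d(W)\ge\overline d(S)\ge d(S).$$

The plan is therefore feasible in 2VF($d$) and belongs to $\mathcal F$. ∎

**Proof of Corollary 1.** For $m=1$, feasibility and **(P)** give $\mathcal F=\mathfrak P(V_C,1)$, and both claims are immediate. Let $m\ge2$.

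Let $\mathcal C^\downarrow$ and $\mathcal C^\uparrow$ contain the subsets and the supersets of the members of $\mathcal C$, respectively. Property **(I)** says that $\mathcal C=\mathcal C^\downarrow\cap\mathcal C^\uparrow$. Start with $\mathcal K_k=2^{V_C}$ for all $k$. Intersect $\mathcal K_1$ with $\mathcal C^\downarrow$, and intersect $\mathcal K_{m-1}$ with $\{S:V_C\setminus S\in\mathcal C^\uparrow\}$. The resulting families are closed under taking subsets. The unions of $m-1$ routes are the complements of single routes, so (2) holds and Theorem 3 applies.

For the converse with $m\in\{2,3\}$, take the families from Theorem 3. The condition for $k=m$ holds for all plans because $\mathcal F\ne\emptyset$, and every other $k$ equals $1$ or $m-1$. Hence $\mathcal F$ is the feasible set of VRP($\mathcal C$) for the order convex family $\mathcal C=\{R\ne\emptyset:R\in\mathcal K_1,\ V_C\setminus R\in\mathcal K_{m-1}\}$. ∎

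**Proof of Proposition 1.** Let $S\ne\emptyset$ meet exactly $k$ routes of a feasible plan. The average of their incidence vectors is at least $\mathbf 1_S/k$, so monotonicity and convexity give $\varphi(\mathbf 1_S/k)\le B$. If $k<m$, the average over the other routes is at most $\mathbf 1_{V_C\setminus S}/(m-k)$, so monotonicity and concavity give $\psi(\mathbf 1_{V_C\setminus S}/(m-k))\ge B'$. Hence $d(S)$ is well defined and $d(S)\le k\le\sigma(S)$.

Conversely, let a plan contain a route $R\notin\mathcal C$. Then $m\ge2$, since the instance is feasible. If $\varphi(\mathbf 1_R)>B$, then $d(R)\ge2>\sigma(R)$. If $\psi(\mathbf 1_R)<B'$, then $\psi(\mathbf 1_R/(m-k))<B'$ for all $k<m$, and so $d(V_C\setminus R)=m>\sigma(V_C\setminus R)$.

If $k$ satisfies the conditions that define $d(S)$, then so does every larger $k\in[m]$ by monotonicity. Bisection thus finds $d(S)$. ∎

**Proof of Proposition 2.** By the proof of Theorem 2 (i), every feasible extended plan of the model (1) has, for each $k$, a route with ends $s_k,t_k$ and a customer set $R_k$ with $\varphi(\mathbf 1_{R_k})\le B$. It suffices to show that these plans satisfy the new constraints.

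Let $S'=S\cup\{s_k,t_k:k\in I\}$. Each route $k\in I$ contributes at least one run of $S'$, and it contributes exactly one only if it lies entirely in $S'$. If $\sigma(S')\le|I|$, we must therefore have $S=\bigcup_{k\in I}R_k$. Then $\mathbf 1_S/|I|$ is the average of the vectors $\mathbf 1_{R_k}$, $k\in I$, and convexity yields $\varphi(\mathbf 1_S/|I|)\le B$. Hence $\varphi(\mathbf 1_S/|I|)>B$ implies $\sigma(S')\ge|I|+1$. ∎
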